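# Pareto-Compliant Indicators for Uniform Pareto Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite approximation of a Pareto front (PF) should be good in the sense of dominance and should be spread uniformly. The max-min distance yields uniform sets but can prefer a dominated set. The hypervolume respects dominance, but its optimal sets are not uniform. We show that a single criterion can do both, with no knowledge of the front. For every number of objectives, we construct a continuous, strictly Pareto-compliant indicator whose optimal sets are asymptotically uniform for every real-analytic problem with an infinite PF, including disconnected and degenerate ones. On fronts of full dimension, a one-line formula suffices: the IGD⁺ distance averaged over the whole objective box. For this formula we also obtain the exact asymptotic error and an interior covering radius of optimal order. Finally, we prove that no Pareto-compliant indicator selects uniform sets for all infinitely differentiable problems.

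## 1 Introduction

Multiobjective algorithms return finitely many Pareto objectives, and a quality indicator decides which finite set is best. The standard requirement on an indicator is *Pareto compliance*: a set that dominates another must score better (Zitzler et al., 2003). A second wish is that the best sets represent all parts of the PF equally. Zhang et al. (2024a) formalized this as convergence to the normalized surface measure of the PF. Their algorithm UMOEA/D pursues it by maximizing the minimal pairwise distance.

### 1.1 Challenges for combining uniformity with dominance

Zhang et al. observed that sets of almost equal hypervolume can be distributed very differently, and concluded that a new indicator is needed. The minimal distance, however, is meaningful only after the points have been confined to the PF. Under minimization it prefers $\{(1,5),(5,1)\}$ to the dominating set $\{(1,2),(2,1)\}$.

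The conflict is geometric. Surface measure is invariant under rotations, whereas dominance is tied to the coordinate axes. On a curve $y_2=\varphi(y_1)$, hypervolume-optimal sets have limiting density proportional to $\sqrt{-\varphi'}\,dy_1$ (Auger et al., 2009), while uniformity requires $\sqrt{1+\varphi'^2}\,dy_1$. A weight can correct this for one known front. We ask whether an indicator fixed in advance can be correct for all fronts.

### 1.2 Our contributions

We answer this question in three parts.

1. We give an explicit strictly compliant indicator whose optimal sets are asymptotically uniform on every tame (piecewise smooth) front of dimension $m-1$, for any number $m$ of objectives (Theorem 4.4).
2. We construct one strictly compliant indicator that has this property on tame fronts of all dimensions simultaneously. It covers every real-analytic or semialgebraic problem with an infinite PF (Theorem 4.6).
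3. We prove that "real-analytic" cannot be replaced by "$C^\infty$", even for discontinuous and weakly compliant indicators (Theorem 4.7).

## 2 Multiobjective preliminaries

A multiobjective problem (MOP) minimizes a continuous map $f:\mathscr X\to\mathbb R^m$ on a compact set, with $m\ge2$. After a translation and a common rescaling, which preserve uniformity, we assume $\mathscr Y=f(\mathscr X)\subset(0,1)^m$. We write $Q=[0,1]^m$ and $\mathbf 1=(1,\dots,1)$. The norm $|\cdot|$ is Euclidean. Vector inequalities and the positive part $v_+$ are coordinatewise.

A point $y\in\mathscr Y$ is a **Pareto objective** if no other $a\in\mathscr Y$ satisfies $a\le y$. These points form the PF, whose closure we denote by $\mathcal T$. For a nonempty compact set $A$, the **dominated region** and the distance to it are
$$D(A)=A+\mathbb R^m_{\ge0},\qquad d_A(z)=\operatorname{dist}(z,D(A))=\min_{a\in A}|(a-z)_+|.$$

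An **indicator** is a real function $I$ on nonempty finite subsets of $(0,1)^m$, with smaller values preferred. It does not depend on the MOP. It is **weakly compliant** if $D(A)\supseteq D(B)$ implies $I(A)\le I(B)$. It is **strictly compliant** if, in addition, strict inclusion implies strict inequality. Continuity refers to the Hausdorff distance.

Let $\mathcal H_k$ be $k$-dimensional Hausdorff measure, normalized to agree with Lebesgue measure on $\mathbb R^k$. Suppose that $H=\mathcal H_k(\mathcal T)\in(0,\infty)$, and put $\mathcal U=\mathcal H_k|_{\mathcal T}/H$. Following Zhang et al. (2024a), finite sets $A_N$ are **asymptotically uniform** if their empirical distributions converge weakly to $\mathcal U$.

**Definition 2.1.** An indicator $I$ **selects uniform sets** for a MOP if there are tolerances $\varepsilon_N>0$ such that every sequence $A_N\subset\mathscr Y$ with
$$|A_N|\le N,\qquad I(A_N)\le\inf_{A\subset\mathscr Y,\ |A|\le N}I(A)+\varepsilon_N$$
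is asymptotically uniform.

The tolerances are there because a discontinuous indicator may have no minimizer. Suppose that $I$ is continuous and strictly compliant and that the PF is infinite. Then minimizers exist, and we call them **optimal $N$-sets**. Each consists of $N$ distinct Pareto objectives, since otherwise its dominated region could be enlarged. By compactness of $\mathscr Y^N$, every sufficiently near-optimal set has $N$ points and is pointwise within $1/N$ of an optimal one. For such $I$ it therefore suffices to check Definition 2.1 on optimal $N$-sets.

## 3 Related work

### 3.1 Pareto-compliant indicators

Known strictly compliant indicators include weighted hypervolumes (Zitzler et al., 2007), combinations with the hypervolume (Falcón-Cardona et al., 2022), the integral R2 indicator (Schäpermeier & Kerschke, 2024; Jaszkiewicz & Zielniewicz, 2025), and magnitude (Emmerich, 2026). Wittmann & Boehmer (2026) show that the continuous compliant indicators satisfying inclusion–exclusion are sums of measures of projections of the dominated region.

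Tanabe & Ishibuchi (2020) approximate the optimal sets of nine indicators and find that uniform sets are often not optimal. To our knowledge, no front-independent compliant indicator was known to select uniform sets on all analytic fronts, even for two objectives.

Our explicit indicator combines two existing ideas: the expected-utility form of Hansen & Jaszkiewicz (1998) and the IGD⁺ distance of Ishibuchi et al. (2015). IGD⁺ takes its reference points on the PF. We spread them over the whole box, and this change produces uniformity.

### 3.2 Uniform designs and quantization

Max-min configurations on a compact rectifiable set of positive measure are asymptotically uniform (Borodachov et al., 2007). UMOEA/D, its successor (Zhang et al., 2024b), and SURFACE (Jiang et al., 2026) estimate the geometry of the given front and adapt scalarization weights to it.

Our proofs reduce to Zador's theorem on optimal quantization (Graf & Luschgy, 2000). Its extension to manifolds and the uniformity of optimal quantizers are classical (Gruber, 2004), and Lemma A.3 is the version we need. Qian (2025) gives error bounds for quantizers constrained to a given set, with the ordinary distance and no dominance order.

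## 4 The proposed indicators

### 4.1 Tame fronts and a criterion for uniformity

A set is **$k$-parametrized** if it is a finite union of $C^2$ images of $[0,1]^k$. The maps need not be injective or immersive. For $k=0$ this means a finite set.

**Definition 4.1 (Tame front).** Let $1\le k\le m-1$. The front is **tame of dimension $k$** if $\mathcal T$ is $k$-parametrized, $\mathcal H_k(\mathcal T)>0$, and there is a nonempty $(k-1)$-parametrized set $S\subset\mathcal T$ such that, for every $y\in\mathcal T\setminus S$:

1. $y$ is a Pareto objective;
2. near $y$, the set $\mathcal T$ is a $k$-dimensional $C^2$ submanifold without boundary;
3. some normal vector to $\mathcal T$ at $y$ has all coordinates positive.

The set $S$ absorbs boundaries, creases, cusps, and lower-dimensional pieces. Convexity and connectedness are not assumed, and trade-offs may become unbounded near $S$.

**Lemma 4.2.** If $\mathscr Y$ is subanalytic and the PF is infinite, then the front is tame.

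The proof is in Appendix A.1. The lemma applies when $\mathscr X$ is cut out of a box by finitely many constraints, and the objectives and constraints are real-analytic near the box. It also applies to all continuous semialgebraic problems on compact sets.

For finite $A\subset\mathcal T$, define
$$E(A)=\int_{\mathcal T}\operatorname{dist}(y,A)^2\,d\mathcal H_k(y).$$
Minimizers of $E$ are asymptotically uniform, but $E$ requires the true front. The next proposition says that an indicator need only imitate $E$ on sets that are already fine. Let $\zeta_k$ be the quadratic Zador constant, recalled in Appendix A.3. For example, $\zeta_1=1/12$ and $\zeta_2=5/(18\sqrt3)$.

**Proposition 4.3.** Let $I$ be continuous and strictly compliant, and defined on compact sets as well. Let the front be tame of dimension $k$. Suppose there are numbers $\Lambda(\sigma)>0$ and sets $Z_\sigma\subset\mathcal T$ with $O(\sigma^{-k})$ points such that, as $\sigma\to0$,
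$$I(A)-I(\mathcal T)=\Lambda(\sigma)\big(E(A)+o(\sigma^2)\big)\tag{1}$$
uniformly over finite $A$ with $Z_\sigma\subset A\subset\mathcal T$. Then $I$ selects uniform sets. Moreover, for some $\sigma_N=N^{-1/k+o(1)}$, optimal $N$-sets satisfy
$$I(A_N)-I(\mathcal T)\sim\Lambda(\sigma_N)\,\zeta_kH^{1+2/k}N^{-2/k}.$$

The proof is in Appendix B.1.

### 4.2 The box indicator

Define
$$I_{\rm box}(A)=\int_{[0,1]^m}\min_{a\in A}|(a-z)_+|\,dz.$$

**Theorem 4.4 (Uniformity in full dimension).** The indicator $I_{\rm box}$ is continuous and strictly compliant. On every tame front of dimension $k=m-1$, its optimal $N$-sets $A_N$ have the following properties.

1. They are asymptotically uniform.
2. Their error is
$$I_{\rm box}(A_N)-I_{\rm box}(\mathcal T)\sim\frac{\zeta_k}{2k}\,H^{1+2/k}\,\frac{\log N}{N^{2/k}}.$$
3. For every compact $K\subset\mathcal T\setminus S$, we have $\max_{y\in K}\operatorname{dist}(y,A_N)=O_K(N^{-1/k})$.

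Part 3 is the non-asymptotic uniformity of Zhang et al. (2024a), away from $S$ and with the best possible order. The proof is in Appendices B.2 and B.3.

**Remark 4.5 (Why the axes disappear).** Place $z$ at distance $t$ from $y\in\mathcal T$ along the normal, on the non-dominated side, and put $\ell=\operatorname{dist}(y,A)$. When $t\gg\ell$, the vectors from $z$ to the nearby points of $A$ are positive, so the positive part has no effect. When $t\ll1$, curvature is negligible. Between these scales the loss is $\sqrt{t^2+\ell^2}-t\approx\ell^2/(2t)$. Its integral is $\frac12\ell^2\log(1/\ell)$, while orientation and curvature contribute only $O(\ell^2)$.

Each uniform sample $z$ gives an unbiased estimate of $I_{\rm box}(A)$, lying in $[0,\sqrt m]$, at cost $O(m|A|)$.

### 4.3 One indicator for fronts of every dimension

Problems with many objectives often have degenerate fronts, with $k<m-1$. The logarithmic divergence in Remark 4.5 is specific to hypersurfaces, so these fronts need another construction.

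**Theorem 4.6 (Uniformity for all analytic problems).** For every $m\ge2$, there is a continuous, strictly compliant indicator $I_\star$ that selects uniform sets on every tame front of every dimension. In particular, it selects uniform sets for every MOP with subanalytic $\mathscr Y$ and an infinite PF.

At each of a sequence of resolutions, $I_\star$ estimates a front and its tangent planes from the dominated region of its own argument. It then scores the argument by monotone scalarizations adapted to that estimate. A changing estimate could violate compliance. We prevent this by using scalarizations of very small amplitude whose curvature at their minimizers remains of order one. Optimal sets respond to the curvature, while the possible violation is proportional to the amplitude. The construction and proof are in Appendix B.4.

### 4.4 Impossibility for smooth problems

**Theorem 4.7.** Let $m\ge2$, and let $I$ be any weakly compliant indicator. Suppose that $I$ selects uniform sets for every $C^\infty$ MOP on $[0,1]^{m-1}$ with a tame front. Then it fails to do so for some $C^\infty$ MOP whose PF is a smoothly embedded $(m-1)$-dimensional cube.

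The proof is in Appendix B.5. Max-min configurations on this last front are asymptotically uniform by Borodachov et al. (2007). The obstruction therefore comes from compliance.

## 5 Conclusions and future directions

Pareto compliance and uniformity are compatible on the class of analytic problems and incompatible on the class of smooth problems. On fronts of full dimension, an elementary indicator achieves both.

These results concern global optima as $N\to\infty$, and we have not tested them experimentally. Convergence may be slow, since the leading term of $I_{\rm box}$ exceeds the orientation-dependent terms only by a logarithmic factor. The indicator $I_\star$ is an existence result and is not intended for computation. It remains open whether a compliant indicator can achieve a polynomial rate, and whether local search reaches uniform sets.

## References

- Auger, A., Bader, J., Brockhoff, D., Zitzler, E. (2009). Theory of the hypervolume indicator: optimal μ-distributions and the choice of the reference point. *FOGA*.
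- Bierstone, E., Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Borodachov, S., Hardin, D., Saff, E. (2007). Asymptotics of best-packing on rectifiable sets. *Proc. AMS* 135.
- van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Emmerich, M. (2026). The magnitude of dominated sets: a Pareto compliant indicator grounded in metric geometry. arXiv:2604.18147.
- Falcón-Cardona, J., Emmerich, M., Coello Coello, C. (2022). On the construction of Pareto-compliant combined indicators. *Evol. Comput.* 30.
- Federer, H. (1969). *Geometric Measure Theory*. Springer.
- Graf, S., Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.
- Gruber, P. (2004). Optimum quantization and its applications. *Adv. Math.* 186.
- Hansen, M., Jaszkiewicz, A. (1998). Evaluating the quality of approximations to the non-dominated set. Technical report, Technical University of Denmark.
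- Ishibuchi, H., Masuda, H., Tanigaki, Y., Nojima, Y. (2015). Modified distance calculation in generational distance and inverted generational distance. *EMO*.
- Jaszkiewicz, A., Zielniewicz, P. (2025). Exact calculation and properties of the R2 multiobjective quality indicator. *IEEE Trans. Evol. Comput.*
- Jiang, L., Sattigeri, P., Chen, L. (2026). SURFACE: preference distribution matching on Pareto fronts via scalarization steering. arXiv:2611.17484.
- Qian, C. (2025). Asymptotics of constrained quantization for compactly supported measures. arXiv:2505.10801.
- Schäpermeier, L., Kerschke, P. (2024). Reinvestigating the R2 indicator: achieving Pareto compliance by integration. *PPSN*.
- Tanabe, R., Ishibuchi, H. (2020). An analysis of quality indicators using approximated optimal distributions in a three-dimensional objective space. arXiv:2009.12788.
- Wittmann, M., Boehmer, N. (2026). Understanding Pareto compliant quality indicators via axiomatic analysis. arXiv:2612.23361.
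- Zhang, X., Lin, X., Zhang, Y., Chen, Y., Zhang, Q. (2024a). UMOEA/D: a multiobjective evolutionary algorithm for uniform Pareto objectives based on decomposition. arXiv:2402.09486.
- Zhang, X., Li, G., Lin, X., Zhang, Y., Chen, Y., Zhang, Q. (2024b). Gliding over the Pareto front with uniform designs. *NeurIPS*.
- Zitzler, E., Brockhoff, D., Thiele, L. (2007). The hypervolume indicator revisited. *EMO*.
- Zitzler, E., Thiele, L., Laumanns, M., Fonseca, C., Grunert da Fonseca, V. (2003). Performance assessment of multiobjective optimizers: an analysis and review. *IEEE Trans. Evol. Comput.* 7.

## Appendix A. Set geometry

Constants $C$ may change from line to line. A $\sigma$-net of $X$ is a subset of $X$ within distance $\sigma$ of every point of $X$. We write $\omega_j$ for the volume of the unit ball of $\mathbb R^j$.

### A.1 Proof of Lemma 4.2

Compact subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use smooth cell decomposition, definable choice, and the inequality $\dim(\overline X\setminus X)<\dim X$ (van den Dries & Miller, 1996).

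The PF is definable and infinite, so it has some dimension $k\ge1$, and $\mathcal H_k(\mathcal T)>0$. Conditions 1 and 2 of Definition 4.1 hold outside a definable set of dimension less than $k$.

Suppose condition 3 fails on a set of dimension $k$. By Stiemke's lemma, a subspace orthogonal to no strictly positive vector contains a nonzero vector $v\ge0$. Definable choice and cell decomposition then give a nonvanishing $C^1$ tangent field $v\ge0$ on a nonempty relatively open part of $\mathcal T$ contained in the PF. One point of an integral curve dominates another, which is a contradiction. This also excludes $k=m$.

Let $S$ be the closure of the set where one of the three conditions fails, with a point added if it is empty. Then $\dim S<k$. By the uniformization theorem, a compact subanalytic set is an analytic image of a compact analytic manifold of the same dimension (Bierstone & Milman, 1988, Theorem 0.1). Covering these manifolds by finitely many cubes parametrizes $\mathcal T$ and $S$. ∎

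### A.2 Nets and local estimates

**Lemma A.1.** Let $X\subset Q$ be $k$-parametrized. For $0<\sigma<1$ there is a $\sigma$-net $Z_\sigma(X)$ with at most $C\sigma^{-k}$ points and the following property. Suppose $y$ minimizes a function $u$ on $X$, and
$$u(a)\le u(y)+\langle p,a-y\rangle+\kappa|a-y|^2\quad(a\in X),\qquad |p|\le\kappa.$$
Then $\min_{Z_\sigma(X)}u\le u(y)+C\kappa\sigma^2$. The constant $C$ depends only on $X$.

*Proof.* Take a regular grid in $[0,1]^k$ that includes the vertices and has mesh a small multiple of $\sigma$. Let $Z_\sigma(X)$ be its image under all the parametrizing maps. Write $y=F(x)$ for one such map $F$. The function
$$x'\mapsto\langle p,F(x')-y\rangle+\kappa|F(x')-y|^2$$
is nonnegative, vanishes at $x$, and has second derivatives $O(\kappa)$. Its gradient at $x$ along the smallest face containing $x$ therefore vanishes. That face contains a grid point within $O(\sigma)$ of $x$. ∎

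Since $a-z\le(y-z)_++(a-y)$, we have
$$|(a-z)_+|^2\le|(y-z)_+|^2+2\langle(y-z)_+,a-y\rangle+|a-y|^2.\tag{2}$$
Lemma A.1 thus gives
$$d_{Z_\sigma(X)}^2\le d_X^2+C\sigma^2\quad\text{on }Q.\tag{3}$$

**Lemma A.2.** Let the front be tame, and let $K\subset\mathcal T\setminus S$ be compact. There are constants $c\in(0,1)$ and $C,\bar t>0$ with $C\bar t\le\frac12$, and a unit normal $\nu(y)\ge c\mathbf 1$ at each $y\in K$, such that the following hold for all $a\in\mathcal T$ and $v=a-y$.

(a) We have $|v_+|\ge c|v|$, and the component of $v$ normal to $\mathcal T$ at $y$ has length at most $|v|^2/c$.

(b) For $0<t\le\bar t$, the point $z=y-t\nu(y)$ lies in $Q$, and
$$t^2+(1-Ct)\min(|v|,ct)^2\le|(a-z)_+|^2\le t^2+(1+Ct)|v|^2.$$

In particular, $d_{\mathcal T}(z)=t$, and $y$ is the only point of $\mathcal T$ attaining it.

*Proof.* The normals and the bound on the normal component come from $C^2$ smoothness and compactness.

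Suppose that $|(a_n-y_n)_+|/|a_n-y_n|\to0$ with $y_n\in K$ and $a_n\in\mathcal T$. Along a subsequence, the limits satisfy $a\le y$, so $a=y$. The directions of $a_n-y_n$ then accumulate at a unit tangent vector that is $\le0$. No such vector is orthogonal to a positive normal. This proves (a).

The upper bound in (b) follows by expanding $|t\nu+v|^2$. If $|v|>2t/c$, the lower bound follows from $|(t\nu+v)_+|\ge|v_+|\ge2t$. Otherwise, apply
$$(\alpha+x)_+^2\ge\alpha^2+2\alpha x+\min(x^2,\alpha^2)\qquad(\alpha\ge0)$$
in each coordinate. This gives
$$|(t\nu+v)_+|^2\ge t^2-2t|v|^2/c+\min(|v|,ct)^2.$$
To finish, use $|v|\le2c^{-2}\min(|v|,ct)$ and take $\bar t$ small. ∎

### A.3 Quantization on tame fronts

Zador's theorem (Graf & Luschgy, 2000, Theorem 6.2) states that, for some $\zeta_k\in(0,\infty)$ and every compact $K\subset\mathbb R^k$ of positive volume,
$$\lim_{n\to\infty}n^{2/k}\min_{|B|\le n}\int_K\operatorname{dist}(x,B)^2dx=\zeta_k\operatorname{Vol}(K)^{1+2/k}.$$

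**Lemma A.3.** Let the front be tame of dimension $k$, and put $E_*=\zeta_kH^{1+2/k}$.

(a) There are $B_N\subset\mathcal T$ with $|B_N|\le N$ and $\limsup N^{2/k}E(B_N)\le E_*$.

(b) If $A_N\subset\mathcal T$ and $|A_N|\le N+o(N)$, then $\liminf N^{2/k}E(A_N)\ge E_*$. If also $N^{2/k}E(A_N)\to E_*$, then $N^{-1}\sum_{a\in A_N}\delta_a\to\mathcal U$ weakly.

*Proof.* Fix $\varepsilon>0$. The set $\mathcal T\setminus S$ is covered by relatively open charts that are $(1+\varepsilon)$-bi-Lipschitz to open balls of $\mathbb R^k$. Since $\mathcal H_k(S)=0$, every Borel set $W\subset\mathcal T$ contains finitely many disjoint compact sets $K_i$ that lie in charts and cover all but $\varepsilon$ of its measure. Write $H_i=\mathcal H_k(K_i)$, discarding sets with $H_i=0$.

(a) Take $W=\mathcal T$ and $\eta\in(0,1)$. Place $\lfloor(1-\eta)NH_i/H\rfloor$ points optimally for $K_i$ in its chart. They may be taken in the convex hull of the image of $K_i$, so they correspond to points of $\mathcal T$. Use at most $\eta N$ further points for a net from Lemma A.1. Then
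$$\limsup N^{2/k}E(B_N)\le(1+O(\varepsilon))(1-\eta)^{-2/k}E_*+C\varepsilon\eta^{-2/k}.$$
Let $\varepsilon\to0$, then $\eta\to0$, and take a diagonal sequence.

(b) Pass to any subsequence along which $N^{-1}\sum_{a\in A_N}\delta_a$ converges to a measure $\mu$. Its mass is at most one. Add an $o(1)$-net with $o(N)$ points. This leaves $\mu$ unchanged and cannot increase distances.

The points that are nearest to some point of $K_i$ now lie in its chart, and there are at most $(\mu(K_i)+o(1))N$ of them. By Zador's theorem, the limiting contribution of $K_i$ is at least $(1-O(\varepsilon))\zeta_kH_i^{1+2/k}\mu(K_i)^{-2/k}$. Summing with Hölder's inequality and letting $\varepsilon\to0$ gives
$$\liminf N^{2/k}\int_W\operatorname{dist}(y,A_N)^2d\mathcal H_k\ge\zeta_k\mathcal H_k(W)^{1+2/k}\mu(W)^{-2/k},$$
where the right side is read as zero if $\mathcal H_k(W)=0$.

Add the inequalities for $W$ and $\mathcal T\setminus W$. By Hölder's inequality the sum of the right sides is at least $E_*$, with equality only if $\mu(W)=\mathcal U(W)$. ∎

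## Appendix B. Proofs of the main results

### B.1 Proof of Proposition 4.3

Put $\sigma_N=M_NN^{-1/k}$, where $M_N\le\log N$ tends to infinity so slowly that the error $o(\sigma_N^2)$ in (1) is $o(N^{-2/k})$. The set $Z=Z_{\sigma_N}$ has $o(N)$ points. Let $B=B_{N-|Z|}$ be given by Lemma A.3(a). Compliance and optimality give
$$I(A_N\cup Z)\le I(A_N)\le I(B\cup Z).$$
Apply (1) to the outer terms:
$$E(A_N\cup Z)-o(N^{-2/k})\le\frac{I(A_N)-I(\mathcal T)}{\Lambda(\sigma_N)}\le(E_*+o(1))N^{-2/k}.$$
Lemma A.3(b), applied to $A_N\cup Z$, now gives both the asymptotic error and weak convergence to $\mathcal U$. Removing $o(N)$ points does not affect this convergence. ∎

### B.2 Proof of Theorem 4.4, parts 1 and 2

Continuity is immediate. If $D(A)\supseteq D(B)$, then $d_A\le d_B$. If the inclusion is strict, some $a\in A$ has $d_A(a)=0<d_B(a)$, and $d_A<d_B$ near $a$. This proves strict compliance.

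For a compact set $A$, consider the layer
$$\mathcal L_A(t)=\{z:\ z+t\mathbf 1\in D(A),\ z-t\mathbf 1\notin D(A)\}.$$
It contains $\{0<d_A\le t\}$ and meets each line parallel to $\mathbf 1$ in length at most $2\sqrt m\,t$. Its volume in a ball $W$ of radius $r$ is therefore at most $Cr^kt$, where $k=m-1$. Dyadic summation gives
$$\int_{W\cap\{\alpha<d_A\le\beta\}}\frac{dz}{d_A(z)}\le Cr^k\big(1+\log(\beta/\alpha)\big).\tag{4}$$

We verify (1) with
$$Z_\sigma=Z_\sigma(\mathcal T)\cup Z_{\sigma^{1+1/k}}(S),\qquad \Lambda(\sigma)=L/2,\qquad L=\log(1/\sigma).$$
This set has $O(\sigma^{-k})$ points because $(k-1)(1+1/k)<k$. Let $Z_\sigma\subset A\subset\mathcal T$, and put $g=d_A-d_{\mathcal T}$. The net property and (3) give
$$0\le g\le\sigma,\qquad g\le C\sigma^2/d_{\mathcal T}.$$

Fix a small $\rho>0$. Apply Lemma A.2 to $K=\{y\in\mathcal T:\operatorname{dist}(y,S)\ge\rho\}$, choosing $\bar t\le\rho$. We split $\int_Qg$ into five regions, each excluding the earlier ones.

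**(i) $d_{\mathcal T}(z)\le\sigma$.** If $z-\sigma\mathbf 1\in D(\mathcal T)$, then $z\in D(A)$ and $g(z)=0$. The other points lie in $\mathcal L_{\mathcal T}(\sigma)$ and contribute $O(\sigma^2)$.

**(ii) $\sigma<d_{\mathcal T}(z)<\sigma/c$, or $d_{\mathcal T}(z)>\bar t$.** By (4), the contribution is $O_\rho(\sigma^2)$.

**(iii) $d_{\mathcal T}(z)$ is attained at a point of $S$.** Here $d_{\mathcal T}=d_S$, so (3) for $S$ gives $g\le C\sigma^{2+2/k}/d_{\mathcal T}$. By (4), the contribution is $o(\sigma^2)$.

**(iv) $d_{\mathcal T}(z)$ is attained at some $y\notin S\cup K$.** The first-order condition says that $(y-z)_+$ is normal to $\mathcal T$ at $y$. This vector is nonzero, and the normal line is spanned by a positive vector. Hence all coordinates of $y-z$ are positive, and $|y-z|=d_{\mathcal T}(z)\le\rho$.

Thus $z$ is within $2\rho$ of $S$. This neighborhood is covered by $O(\rho^{1-k})$ balls of radius $3\rho$. By (4), the contribution is $O(\rho\sigma^2L)$, with a constant independent of $\rho$.

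**(v) The remaining points.** By the same first-order condition and Lemma A.2, this region is exactly the image of $K\times[\sigma/c,\bar t]$ under the injective map $(y,t)\mapsto y-t\nu(y)$. The Jacobian of the map is $1+O_\rho(t)$.

Put $\ell=\operatorname{dist}(y,A)\le\sigma\le ct$. Lemma A.2(b) gives $d_A^2=t^2+(1+O_\rho(t))\ell^2$, so
$$g=\frac{\ell^2}{2t}\Big(1+O_\rho(t)+O(\sigma^2/t^2)\Big).$$
Integrating in $t$, the contribution is $(L/2+O_\rho(1))\int_K\ell^2\,d\mathcal H_k$.

Together, these estimates give
$$\Big|I_{\rm box}(A)-I_{\rm box}(\mathcal T)-\tfrac L2E(A)\Big|\le C\big(\rho+\mathcal H_k(\mathcal T\setminus K)\big)\sigma^2L+O_\rho(\sigma^2).$$
Divide by $\sigma^2L$, let $\sigma\to0$, and then let $\rho\to0$. This proves (1). Since $\Lambda(\sigma_N)\sim(\log N)/(2k)$, Proposition 4.3 gives parts 1 and 2. ∎

### B.3 Proof of Theorem 4.4, part 3

Write $A=A_N$ and $s=N^{-1/k}$. We compare the cost of deleting one point with the gain from filling a hole.

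**(Deleting a point.)** By part 1, a fixed relatively compact open part of a $C^2$ chart of $\mathcal T\setminus S$ contains at least $c_1N$ points of $A$. Cover it in the chart by at most $c_1N/2$ cubes of side $O(s)$. At least $c_1N/2$ of these points $a$ then have another point $a'\in A$ in the same cube.

Let $a''\in\mathcal T$ be the reflection of $a'$ through $a$ in the chart. Then $|a'-a|+|a''-a|=O(s)$ and $|a'+a''-2a|=O(s^2)$. By (2),
$$|(a'-z)_+|^2+|(a''-z)_+|^2\le2|(a-z)_+|^2+Cs^2\qquad(z\in Q).$$
Deleting $a$ changes $d_A$ only on the cell where $a$ is the unique minimizer. These cells are disjoint. On the cell of $a$, the last inequality gives
$$d_{A\setminus\{a\}}^2-d_A^2\le d_A^2-d_{\mathcal T}^2+Cs^2.$$
Where $d_A>s$, the increase of $d_A$ is therefore at most $(d_A-d_{\mathcal T})+Cs^2/d_A$. Where $d_A\le s$, it is at most $Cs$ and vanishes outside $\mathcal L_A(Cs)$.

By (4) and part 2, the deletion costs of these points sum to $O(s^2\log(1/s))$. Some deletion thus costs $O(s^{k+2}\log(1/s))$.

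**(Filling a hole.)** Let $y_0\in K$ maximize $\ell=\operatorname{dist}(y_0,A)$. By part 1, $\ell\to0$. Apply Lemma A.2 to a compact neighborhood of $K$ in $\mathcal T\setminus S$. For $|y-y_0|\le\ell/4$, $\ell/c\le t\le\bar t$, and $z=y-t\nu(y)$, it gives
$$d_A(z)^2\ge t^2+\tfrac9{32}\ell^2,\qquad |(y_0-z)_+|^2\le t^2+\tfrac3{32}\ell^2.$$
Adding $y_0$ lowers $d_A(z)$ by at least $\ell^2/(16t)$. Take $\bar t$ small enough that the Jacobian is at least $1/2$. Integration then gives a gain of at least $c_2\ell^{k+2}\log(1/\ell)$. The gain is no smaller after a deletion.

Optimality of $A$ now forces $\ell^{k+2}\log(1/\ell)=O(s^{k+2}\log(1/s))$. For large $N$ this gives first $\log(1/\ell)\ge\frac12\log(1/s)$, and then $\ell=O(s)$. ∎

### B.4 Proof of Theorem 4.6

**(The construction at one resolution.)** Fix $0<t\le h<1$ and a nonempty compact set $B\subset Q$. Call $(y,z')\in Q^2$ a *witness* if
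$$d_B(y)\le h^4,\qquad d_B(z')\ge|y-z'|-h^4,\qquad \min_i(y_i-z'_i)\ge h.$$
The last minimum is its *margin*. The estimated front $\widehat{\mathcal T}$ is the compact set of first components of witnesses. If it is empty, put $R_{h,t,B}=0$. Otherwise, generate a random scalarization as follows.

1. Draw $x$ uniformly from the closed $h$-neighborhood of $\widehat{\mathcal T}$ in $\mathbb R^m$.
2. Among witnesses with $|y-x|\le h$, choose one of largest margin. Put $z=(y+z')/2$.
3. Choose an orthogonal projection $P$ of least rank such that $|({\rm Id}-P)(y'-y'')|\le h^{3/2}$ for all $y',y''\in\widehat{\mathcal T}$ at distance less than $2h$ from $x$.
4. Draw $w$ uniformly from the ball of radius $\sqrt h$ about the origin in the range of $P$.

The feasible choices in steps 2 and 3 have compact graphs over $x$, so we can fix Borel selections. Define
$$q(b)=t|b-z|^2+|P(b-x)-w|^2,\qquad u(a)=\min\Big\{mt,\ \min_{b\ge a}q(b)\Big\},$$
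$$R_{h,t,B}(A)=\mathbb E\min_{a\in A}u(a).$$
The function $u$ is nondecreasing, and $\sqrt u$ is $\sqrt2$-Lipschitz. Hence $R=R_{h,t,B}$ is continuous and weakly compliant, with values in $[0,mt]$.

**Lemma B.1.** Let the front be tame of dimension $k$, and let $A$ be finite with $Z_\sigma(\mathcal T)\subset A\subset\mathcal T$.

(a) For all $h,t,B$, we have $0\le R(A)-R(\mathcal T)\le C\sigma^2$.

(b) If $|d_B-d_{\mathcal T}|\le h^4$ on $Q$ and $\sigma\le t^2$, then
$$|R(A)-R(\mathcal T)-E(A)/H|\le\varepsilon(h)\sigma^2.$$

Here $C$ and the bounded function $\varepsilon$ depend only on the front, and $\varepsilon(h)\to0$ as $h\to0$.

*Proof of (a).* Let $a_0$ minimize $u$ on $\mathcal T$. If $u(a_0)=mt$, then $u$ is constant on $\mathcal T$. Otherwise $u(a_0)=q(a_0+e)$ for some $e\ge0$, and
$$u(a)\le q(a+e)\le u(a_0)+\langle\nabla q(a_0+e),a-a_0\rangle+2|a-a_0|^2.$$
Since $q\ge0$ has Hessian at most $4\,{\rm Id}$, we have $|\nabla q|^2\le8q\le8m$ at $a_0+e$. Lemma A.1 gives the bound for every realization of $u$.

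*Proof of (b).* Fix a compact $K\subset\mathcal T\setminus S$ with $\theta=\mathcal U(K)>0$. Let $K'$ be a compact neighborhood of $K$ in $\mathcal T\setminus S$, and apply Lemma A.2 to $K'$. All estimates below are as $h\to0$, and are uniform in $t,B,\sigma,A$ and the random choices.

*Step 1: the estimated front.* Let $(y,z')$ be any witness. Then
$$d_{\mathcal T}(y)\le2h^4,\qquad d_{\mathcal T}(z')\ge|y-z'|-2h^4.\tag{5}$$
Choose $a\in\mathcal T$ with $|(a-y)_+|\le2h^4$, and put $e=(y-a)_+$. The point $y-e$ is within $2h^4$ of $a$, so $|(y-z'-e)_+|\ge|y-z'|-4h^4$. Since the margin is at least $h$, every coordinate satisfies
$$h\min(e_i,h)\le|y-z'|^2-|(y-z'-e)_+|^2\le8\sqrt m\,h^4.$$
Hence every point of $\widehat{\mathcal T}$ is within $O(h^3)$ of $\mathcal T$.

Conversely, put $\rho=c\bar t$. For $h\le\rho$ and $y_0\in K'$, the pair $(y_0,y_0-\bar t\nu(y_0))$ is a witness of margin at least $\rho$. In particular, $K'\subset\widehat{\mathcal T}$.

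*Step 2: the law of $x$.* Let $G$ be the event that $x=y_0+n$, where $y_0\in K$ and $n$ is normal at $y_0$ with $|n|\le h$. For small $h$, Lemma A.2(a) makes $y_0$ the unique nearest point of $\mathcal T$ to $x$. These normal coordinates have Jacobian $1+O(h)$. The region $G$ therefore has volume $(1+o(1))\omega_{m-k}h^{m-k}\theta H$.

For a closed set that is a Lipschitz image of a bounded subset of $\mathbb R^k$, Minkowski content equals Hausdorff measure (Federer, 1969, Theorem 3.2.39). With Step 1, this bounds the volume of the sampling region by $(1+o(1))\omega_{m-k}h^{m-k}H$. Thus $\Pr(G)\ge\theta-o(1)$. Conditionally on $G$, the point $y_0$ has density $(1+o(1))/(\theta H)$ on $K$. Steps 3 and 4 take place on $G$.

*Step 3: a critical point and its law.* Let $P_0$ be the tangent projection at $y_0$. By Step 1 and Lemma A.2(a), $P_0$ satisfies the condition defining $P$, with error $O(h^2)$.

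For each unit tangent vector $\tau$ at $y_0$, the set $K'\subset\widehat{\mathcal T}$ contains a point $y_0+\frac h2\tau+O(h^2)$. Hence $|({\rm Id}-P)\tau|=O(\sqrt h)$. It follows that $P$ has rank $k$ and $\|P-P_0\|=O(\sqrt h)$.

In a neighborhood of $y_0$ of fixed size, $\mathcal T$ is therefore a graph $\xi\mapsto b(\xi)$ over the range of $P$. Here $P(b(\xi)-y_0)=\xi$, and the $C^2$ norms are uniformly bounded. Put $F(\xi)=|b(\xi)-z|^2$. The critical points of $q(b(\xi))$ solve
$$\xi+\tfrac t2\nabla F(\xi)=w+P(x-y_0).\tag{6}$$
The left side is $O(h)$-close to the identity in $C^1$. So there is a unique local solution $\xi^*=w+O(h)$, and $w\mapsto\xi^*$ is injective with Jacobian $1+O(h)$.

Put $y^*=b(\xi^*)\in K'$. Given $x$, this point lies within $(1+o(1))\sqrt h$ of $y_0$ and has $\mathcal H_k$-density at most $(1+o(1))/(\omega_kh^{k/2})$. A ball of that radius centered in $K'$ meets $\mathcal T$ in measure $(1+o(1))\omega_kh^{k/2}$.

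Averaging over $x$ with Step 2, the density of $y^*$ given $G$ is at most $(1+o(1))/(\theta H)$. Its law is thus within $1-\theta+o(1)$ of $\mathcal U$ in total variation.

*Step 4: the shape of $u$ around $y^*$.* The chosen witness has margin at least $\rho$, because the witness at $y_0$ was a candidate. Also $|y-y^*|=O(\sqrt h)$. For $b\in D(\mathcal T)$, the parallelogram law and (5) give
$$\begin{aligned}|b-z|^2&=\tfrac12|b-y|^2+\tfrac12|b-z'|^2-\tfrac14|y-z'|^2\\&\ge|y^*-z|^2+\tfrac14|b-y^*|^2-O(\sqrt h).\end{aligned}\tag{7}$$
So $\xi^*$ minimizes $F$ up to $O(\sqrt h)$. Since $F$ has bounded second derivatives, $\nabla F(\xi^*)=o(1)$. By (6),
$$p:=\nabla q(y^*)=2t(y^*-z)-t\nabla F(\xi^*)=t\,(y-z'+o(1)),$$
$$q(y^*)=t|y^*-z|^2+o(t^2)\le t\,(m/4+o(1)).$$
The vector $p$ is normal to $\mathcal T$ at $y^*$. It satisfies $|p|=O(t)$ and $p\ge2\beta\mathbf 1$, where $\beta=t\rho/4$.

For $a\in\mathcal T$, $v=a-y^*$, and $e\ge0$, we have
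$$q(a+e)-q(y^*)=\langle p,v\rangle+\langle p,e\rangle+t|v+e|^2+|P(v+e)|^2,\tag{8}$$
where $\langle p,v\rangle=O(t|v|^2)$ by Lemma A.2(a). For $e=0$, the right side is at most $(1+o(1))|v|^2$. For a lower bound valid for all $e\ge0$, we distinguish two cases.

If $|v|\ge h^{1/8}$, then $|v+e|\ge|v_+|\ge ch^{1/8}$. Applying (7) to $b=a+e$ gives
$$q(a+e)-q(y^*)\ge t\big(c^2h^{1/4}/4-O(\sqrt h)\big)\ge t^4.$$

If $|v|<h^{1/8}$, then $\alpha:=|Pv|=(1-o(1))|v|$, and
$$\langle p,e\rangle+|P(v+e)|^2\ge2\beta|e|+(\alpha-|e|)_+^2\ge\alpha\min(\alpha,\beta).$$
The error $O(t|v|^2)$ in (8) is $o(\alpha\min(\alpha,\beta))$, because both $t$ and $|v|$ tend to zero.

For small $h$ we have $t^2\le\beta$ and $q(y^*)+t^4<mt$. Consequently $u(y^*)=q(y^*)$, and for all $a\in\mathcal T$,
$$(1-o(1))\min(|a-y^*|,t^2)^2\le u(a)-u(y^*)\le(1+o(1))|a-y^*|^2.$$

*Step 5: averaging.* Since $\operatorname{dist}(y^*,A)\le\sigma\le t^2$, on $G$ we obtain
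$$\min_Au-\min_{\mathcal T}u=(1+o(1))\operatorname{dist}(y^*,A)^2.$$
Take expectations, using Step 3 on $G$ and the pointwise bound from (a) off $G$. The error in (b) is at most $C(1-\theta+o(1))\sigma^2$, with $C$ independent of $K$. Since $\theta$ can be arbitrarily close to one, $\varepsilon(h)\to0$. Boundedness of $\varepsilon$ follows from (a) and $E(A)\le H\sigma^2$. ∎

**(Combining the resolutions.)** For nonempty compact $A,A'\subset Q$, put
$$V(A)=\int_Qd_A^2,\qquad\Delta(A,A')=\int_Q|d_A^2-d_{A'}^2|.$$
Let $h_j=2^{-j}$ for $j\ge1$. The functions $d_A$ are uniformly bounded and 1-Lipschitz. Hence the pseudometric $\Delta$ is totally bounded, and there is $r_j>0$ such that $\Delta(A,B)\le2r_j$ implies $|d_A-d_B|\le h_j^4$ on $Q$.

Choose a finite $r_j$-net $\mathcal B_j$ for $\Delta$, and define
$$\chi_{j,B}(A)=\frac{(2r_j-\Delta(A,B))_+}{\sum_{B'\in\mathcal B_j}(2r_j-\Delta(A,B'))_+}\qquad(B\in\mathcal B_j).$$
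The denominator is at least $r_j$. So, for some finite $\lambda_j$,
$$\sum_{B\in\mathcal B_j}|\chi_{j,B}(A)-\chi_{j,B}(A')|\le\lambda_j\Delta(A,A').$$
Now choose $t_j>0$ with
$$t_j\le h_j,\qquad mt_j\lambda_j\le2^{-j-1},\qquad t_{j+1}\le t_j^4.$$
Writing $R_{j,B}=R_{h_j,t_j,B}$, define
$$I_\star(A)=V(A)+\sum_{j\ge1}\sum_{B\in\mathcal B_j}\chi_{j,B}(A)\,R_{j,B}(A).$$
All choices depend only on $m$. The series converges uniformly, so $I_\star$ is continuous.

**(Compliance.)** Suppose $D(A)\supseteq D(A')$. Then $V(A')-V(A)=\Delta(A,A')$. The change in the weights contributes at most $\sum_jmt_j\lambda_j\Delta(A,A')\le\frac12\Delta(A,A')$ in absolute value. Thus, for some $\kappa\in[\frac12,\frac32]$,
$$I_\star(A')-I_\star(A)=\kappa\Delta(A,A')+\sum_{j,B}\chi_{j,B}(A)\big(R_{j,B}(A')-R_{j,B}(A)\big).\tag{9}$$
Every term is nonnegative. As in Appendix B.2, strict inclusion gives $\Delta(A,A')>0$. So $I_\star$ is strictly compliant.

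**(Uniformity.)** Let $Z_\sigma(\mathcal T)\subset A\subset\mathcal T$, and apply (9) to the pair $(\mathcal T,A)$. By (3), $\Delta(\mathcal T,A)=O(\sigma^2)$. Let $J$ be the largest index with $t_J^2\ge\sigma$, so that $J\to\infty$ as $\sigma\to0$.

- For $j\le J$, Lemma B.1(b) applies to every $B$ with $\chi_{j,B}(\mathcal T)>0$. Level $j$ contributes $E(A)/H$, up to an error of $\varepsilon(h_j)\sigma^2$.
- Level $J+1$ contributes $O(\sigma^2)$, by Lemma B.1(a).
- All later levels together contribute at most $m\sum_{j\ge J+2}t_j\le2mt_{J+1}^4\le2m\sigma^2$.

Since $\sum_{j\le J}\varepsilon(h_j)=o(J)$, we conclude that
$$I_\star(A)-I_\star(\mathcal T)=\frac JH\big(E(A)+o(\sigma^2)\big).$$
This is (1). Proposition 4.3 and Lemma 4.2 complete the proof. ∎

### B.5 Proof of Theorem 4.7

For a smooth $\varphi:[0,1]\to[-2,2]$, consider the MOP on $[0,1]^{m-1}$ given by
$$f_\varphi(x)=\tfrac12\mathbf 1+\tfrac1{4m}\big(x_1,\dots,x_{m-1},\ \varphi(x_1)-x_2-\dots-x_{m-1}\big).$$
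Call a finite feasible set *right-heavy* if at least a third of its points have $x_1\ge\frac12$. Let $\alpha_N(\varphi)$ be the infimum of $I$ over feasible sets of at most $N$ points. Let $\beta_N(\varphi)$ be the infimum over those that are right-heavy.

Both infima are finite, since a single point of $(0,1)^m$ dominates all feasible points. By weak compliance, both are nondecreasing in $\varphi$, as is seen by comparing sets with the same decision vectors.

Suppose $-1\le\varphi'\le0$. Then $f_\varphi(x)$ is a Pareto objective exactly when $\varphi(s)>\varphi(x_1)$ for all $s<x_1$. The area element is proportional to $\sqrt{m-1+\varphi'(x_1)^2}$, so it varies by a factor of at most $\sqrt2$.

Choose open intervals $J_1,J_2,\dots\subset(\frac12,1)$ with dense union and total length less than $\frac1{10}$. We construct smooth nonincreasing functions $\varphi_n$ whose derivative is negative exactly on
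$$W_n=[0,\tfrac12)\cup J_1\cup\dots\cup J_{n-1}.$$
Start with such a $\varphi_1$ satisfying $|\varphi_1|,|\varphi_1'|\le\frac12$. The choices below keep $|\varphi_n|,|\varphi_n'|\le1$.

**(The inductive step.)** For each $c\in(-1,1)$, the closure of the PF for $\varphi_n+c$ is the image of $\overline{W_n}\times[0,1]^{m-2}$. It is tame, with $S$ the image of the boundaries of the finitely many boxes involved. The share of its area with $x_1\ge\frac12$ is at most $\sqrt2/5<\frac13$.

Asymptotically uniform sets for this front are therefore eventually not right-heavy. By the hypothesis on $I$,
$$\alpha_N(\varphi_n+c)<\beta_N(\varphi_n+c)\qquad\text{for all }N\ge N_0(n,c).$$

The countably many monotone functions $c\mapsto\alpha_N(\varphi_n+c)$ and $c\mapsto\beta_N(\varphi_n+c)$ are all continuous outside a countable set. Choose a common continuity point $c_n$ with
$$|c_n|\le2^{-n-2}\min(1,\delta_1,\dots,\delta_{n-1}),$$
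where the $\delta_i$ come from the earlier steps. Then choose $N_n\ge n$ and $\delta_n\in(0,\frac12)$ such that
$$\alpha_{N_n}(\varphi_n+c_n+\delta_n)<\beta_{N_n}(\varphi_n+c_n-\delta_n).\tag{10}$$
Put $\varphi_{n+1}=\varphi_n+c_n+g_n$. Here $g_n$ is smooth and nonincreasing, its derivative is negative exactly on $J_n$, and
$$\|g_n\|_{C^n}\le2^{-n-2}\min(1,\delta_1,\dots,\delta_n).$$

**(The limit.)** The functions $\varphi_n$ converge in $C^\infty$ to a function $\psi$ with $|\psi-\varphi_n-c_n|\le\delta_n$ for all $n$. By monotonicity and (10),
$$\alpha_{N_n}(\psi)<\beta_{N_n}(\psi)\qquad\text{for all }n.$$
So, at size $N_n$, no sufficiently near-optimal set for $\psi$ is right-heavy.

On the other hand, $-1\le\psi'\le0$, and $\psi'<0$ on a dense set. Thus $\psi$ is strictly decreasing, and its PF is the entire embedded cube $f_\psi([0,1]^{m-1})$. The share of its area with $x_1>\frac12$ is at least $1/(1+\sqrt2)>\frac13$. Every asymptotically uniform sequence is therefore eventually right-heavy, and $I$ does not select uniform sets for $f_\psi$. ∎
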